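\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}_1}
\newcommand{\PN}{\mathbb{P}_N}

\title{Short Consistency Proofs for Density Estimators\\ in CAT(0) Orthant Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of phylogenetic trees can be treated as a sample of points in a CAT(0)
orthant space. Takazawa and Sei obtained two main theorems on density estimation
in such spaces: the log-concave projection is continuous in the Wasserstein
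distance, and a boundary-corrected kernel estimator is uniformly consistent.

We give short proofs of both theorems, under fewer hypotheses. For the first, we
approximate the maximal likelihood by Lipschitz functionals of the measure and
apply a parallelogram identity. No compactness theorem for convex sets or concave
functions is used. For the second, we compare the kernel estimator with a fine
histogram. A binomial tail bound then replaces empirical process theory.
\end{abstract}

\section{Introduction}

Phylogenetic studies usually produce many trees on one set of taxa, for instance
one tree for each gene. Billera, Holmes and Vogtmann \cite{BHV} represented these
trees as points of a metric space, now called BHV tree space. It has one Euclidean
orthant for each tree topology, and it belongs to the class of CAT(0) orthant
spaces \cite{MOP}. The variation among the trees can thus be described by a
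probability density on an orthant space.

Weyenberg et al.\ \cite{W14,W17} estimated this density with kernels, and Takazawa
and Sei \cite{TS24} estimated it by log-concave maximum likelihood. Consistency was
studied in \cite{TS}, which has one main theorem for each method. Its Theorem~3.5
states that the log-concave projection is continuous at measures with a density.
The proof follows D\"umbgen, Samworth and Schuhmacher \cite{DSS}. It develops
selection theorems for closed sets and concave functions, proves semicontinuity of
a depth function, and passes to the limit by Skorokhod representation. Its
Theorem~4.1 states that a corrected kernel estimator is uniformly consistent. That
proof uses the method of Gin\'e and Guillou \cite{GG}, which rests on Talagrand's
inequality and a maximal inequality. It also needs a VC property, which is derived
from the combinatorics of geodesics.

Other methods are known in smoother settings, and we borrow from them. In $\R^p$,
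Barber and Samworth \cite{BS} proved H\"older continuity of the projection by
bounding the error of the Lipschitz majorants of \cite{DSS} and deducing a
Hellinger bound. Their proof starts from the existence theorem of \cite{DSS} and
uses moment comparisons and estimates for isotropic log-concave densities. For
kernel estimators, uniform consistency under a single bandwidth condition goes back
to Bertrand-Retali \cite{BR} and Devroye and Wagner \cite{DW}. The classical device
is to replace the kernel by a step function, and Wu and Wu \cite{WW} carried it
over to compact manifolds.

In this paper, we reprove both theorems without using any result of \cite{TS}. For
the projection we follow the plan of \cite{BS}, but supply the estimates by two
elementary lemmas. One bounds the error of a Lipschitz majorant by integrating
along coordinate lines. The other shows that the likelihood need only be maximized
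over functions lying below a fixed function of linear growth. The same lemmas
remove the hypothesis that the approximating measures have projections, and they
lead to the existence of the maximum likelihood estimator in large samples. For the
kernel estimator we use one grid for all evaluation points, so that the only random
quantities are cell counts. Two of the three bandwidth conditions of \cite{TS} turn
out to be unnecessary.

\section{Preliminaries}

\subsection{CAT(0) orthant space}

Let $\Omega$ be a simplicial complex on a finite nonempty set $\cE$. For
$F\in\Omega$, regard $O_F=\R^F_{>0}$ and $\bar O_F=\R^F_{\ge0}$ as subsets of
$\R^{\cE}$. The orthant space is $\cO=\bigcup_{F\in\Omega}\bar O_F$, and $d(x,y)$
is the length of a shortest path from $x$ to $y$ in $\cO$. Hence
\begin{equation}\label{eq:metric}
 d(x,y)\ge\|x-y\|,\quad\text{with equality if $x$ and $y$ lie in a common $\bar O_F$.}
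\end{equation}
Closed bounded subsets of $\cO$ are compact. We write
\[
 |x|=d(x,0),\qquad w(x)=1+|x|.
\]
Let $p$ be the largest size of a face, and let $\Omega_p$ be the set of faces of
that size. For $F\in\Omega_p$, the set $O_F$ is open in $\cO$.

We assume that $\cO$ is CAT(0), which is equivalent to $\Omega$ being a flag
complex \cite{MOP}. Geodesics are then unique, and the following hold
\cite[Propositions II.2.2 and II.1.4]{BH}.
\begin{itemize}
\item[(G1)] For constant-speed geodesics $\gamma,\gamma'$, the function
$t\mapsto d(\gamma(t),\gamma'(t))$ is convex.
\item[(G2)] Every local geodesic is a geodesic.
\end{itemize}

\subsection{Measures and log-concave densities}

Densities are taken with respect to $\nu$, the sum of the Lebesgue measures on the
orthants $O_F$, $F\in\Omega_p$. Its support is
$S=\bigcup_{F\in\Omega_p}\bar O_F$. In BHV tree space, $S=\cO$.

We abbreviate $\int g\,dQ$ to $Qg$. Let $\cP$ be the set of probability measures
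$Q$ on $\cO$ with $Qw<\infty$, and let $W$ be the Wasserstein-1 distance on $\cP$.
From the definition of $W$ by couplings,
\begin{equation}\label{eq:W}
 |Q'g-Qg|\le M\,W(Q',Q)\quad\text{for every $M$-Lipschitz function $g$.}
\end{equation}
Convergence $W(Q_N,Q)\to0$ is equivalent to weak convergence together with
$Q_Nw\to Qw$ \cite[Theorem~6.9]{Villani}.

Let $\Phi$ be the class of functions $\phi:\cO\to[-\infty,\infty)$ that are concave
along geodesics, upper semicontinuous, and tend to $-\infty$ as $|x|\to\infty$.
Each $\phi\in\Phi$ is bounded above, and is concave in the usual sense on each
orthant. The class is closed under averages and minima of two functions. By (G1),
it contains $b-a|x|$ for all $a>0$ and $b\in\R$. We use one standard fact about
Euclidean log-concave densities \cite[Lemma~1]{CS}.
\begin{itemize}
\item[(E)] If $\phi:\R^p\to[-\infty,\infty)$ is concave and
$0<\int e^\phi\,dx<\infty$, then $\phi(x)\le b-a\|x\|$ for some $a>0$ and $b\in\R$.
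\end{itemize}

\subsection{Kernel density estimator}

Let $\PN$ be the empirical measure of $X_1,\dots,X_N$. For $x\in\cO$ and $h>0$, put
\[
 K_{x,h}(y)=C(x,h)\exp\Bigl(-\frac{d(x,y)^2}{2h^2}\Bigr),
\]
with $C(x,h)$ chosen so that $\int K_{x,h}\,d\nu=1$. The estimator of \cite{TS},
whose kernel is called $K_2$ there, is
\[
 \hat f_{N,h}(x)=\PN K_{x,h}=\frac1N\sum_{i=1}^N K_{x,h}(X_i).
\]
Thus the kernel is normalized at the evaluation point. Normalizing at the sample
points instead can leave an asymptotic bias where orthants meet
\cite[Section~4.1]{TS}.

\section{Properties of the Log-concave Projection}\label{sec:lc}

\subsection{Log-concave projections}

For $\phi\in\Phi$ and $Q\in\cP$, define as in \cite{DSS,TS}
\[
 L(\phi,Q)=Q\phi-\int e^\phi\,d\nu+1,\qquad L(Q)=\sup_{\phi\in\Phi}L(\phi,Q).
\]
The choice $\phi(x)=-|x|$ shows that $L(Q)>-\infty$. A maximizer is denoted by
$\psi_Q$, and $e^{\psi_Q}$ is called the \emph{log-concave projection} of $Q$. We
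compare functions through the Hellinger distance
$H(\phi,\psi)=\|e^{\phi/2}-e^{\psi/2}\|_{L^2(\nu)}$. The next lemma is the usual
midpoint argument for uniqueness \cite{CS,TS}, with the remainder retained.

\begin{lemma}\label{lem:par}
If $\phi,\psi\in\Phi$ and $L(\phi,Q)$, $L(\psi,Q)$ are finite, then
\begin{equation}\label{eq:par}
 H(\phi,\psi)^2\le 2L(Q)-L(\phi,Q)-L(\psi,Q).
\end{equation}
If a maximizer $\psi_Q$ exists, it is unique $\nu$-almost everywhere and
$\int e^{\psi_Q}\,d\nu=1$.
\end{lemma}

\begin{proof}
Expanding the square gives the parallelogram identity
\[
 H(\phi,\psi)^2=2L\bigl(\tfrac{\phi+\psi}2,Q\bigr)-L(\phi,Q)-L(\psi,Q).
\]
This proves \eqref{eq:par} and uniqueness. The last claim holds because
$t\mapsto L(\psi_Q+t,Q)$ has derivative zero at $t=0$.
\end{proof}

\subsection{Existence of log-concave projections}

Inequality \eqref{eq:par} makes maximizing sequences Cauchy, as in Csisz\'ar's
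construction of information projections \cite{Csiszar}. This gives the existence
statement of \cite[Theorem~3.4]{TS}.

\begin{theorem}[Existence]\label{th:exist}
If $Q\in\cP$ has a density, then $L(Q)$ is finite and is attained in $\Phi$.
\end{theorem}

The proof is given in Appendix~\ref{app:lc}.

\subsection{Continuity of the projection map}

The first main theorem contains \cite[Theorem~3.5]{TS}. The measures $Q_N$ are not
required to have densities or projections.

\begin{theorem}[Continuity]\label{th:cont}
Let $Q_N,Q\in\cP$ satisfy $W(Q_N,Q)\to0$, and let $Q$ have a density. Then
$L(Q_N)\to L(Q)$. Moreover, for any $\phi_N\in\Phi$ with
$L(Q_N)-L(\phi_N,Q_N)\to0$,
\[
 \int|e^{\phi_N}-e^{\psi_Q}|\,d\nu\to0.
\]
In particular, this holds for $\phi_N=\psi_{Q_N}$ if these maximizers exist for all
large $N$.
\end{theorem}

The proof is given in Appendix~\ref{app:lc}. If the supremum defining $L$ is
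restricted to $M$-Lipschitz functions, it becomes continuous in the measure by
\eqref{eq:W}. The proof shows that this restriction loses little near $Q$.

As a consequence, we obtain \cite[Corollary~3.6]{TS} in an almost sure form.

\begin{corollary}[Consistency of the maximum likelihood estimator]\label{cor:mle}
Let $X_1,X_2,\dots$ be i.i.d.\ from a measure $P\in\cP$ with a density. Almost
surely, the log-concave maximum likelihood estimator $\exp(\psi_{\PN})$ exists for
all large $N$, and $\int|\exp(\psi_{\PN})-\exp(\psi_P)|\,d\nu\to0$.
\end{corollary}

\begin{proof}
Almost surely $\PN\to P$ weakly \cite{Var} and $\PN w\to Pw$, so $W(\PN,P)\to0$.
Lemmas~\ref{lem:growth} and~\ref{lem:attain} give existence for large $N$, and
Theorem~\ref{th:cont} gives convergence.
\end{proof}

The proof in \cite{TS} passes to versions of the $\psi_{Q_N}$ that lie below a
common function $b-a|x|$. Such versions need not exist when some orthant has no
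$Q$-mass. This is why we work with a majorant that grows.

\begin{example}
Let $\Omega$ have maximal faces $\{1,2\}$ and $\{3,4\}$. Put $\phi_N(x)=-|x|$ on
$\bar O_{\{1,2\}}$, put $\phi_N(x)=x_3$ on the rectangle
$[0,N]\times[0,e^{-2N}]\subset\bar O_{\{3,4\}}$, and put $\phi_N=-\infty$
elsewhere. Along a geodesic from the first quadrant into the rectangle, the slope
is $1$ before the origin and at most $1$ after it. So $\phi_N\in\Phi$. Let $Q_N$
have density proportional to $e^{\phi_N}$. The integral of $we^{\phi_N}$ over the
rectangle tends to zero, so $Q_N$ converges in $W$ to a measure with a density.
Each $Q_N$ is its own projection, and the essential supremum of its density tends
to infinity.
\end{example}

\section{Consistency of the Kernel Density Estimator}\label{sec:kde}

The second main theorem is \cite[Theorem~4.1]{TS} with two bandwidth conditions
removed.

\begin{theorem}\label{th:kde}
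Let $X_1,X_2,\dots$ be i.i.d.\ with a bounded, uniformly continuous density $f$ on
$\cO$. If $h_N\to0$ and $Nh_N^p/|\log h_N|\to\infty$, then
\[
 \sup_{x\in S}|\hat f_{N,h_N}(x)-f(x)|\to0\quad\text{almost surely.}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:kde}. It does not use the CAT(0) property.
The conditions removed are $|\log h_N|/\log\log N\to\infty$ and
$h_N^p\le\check c\,h_{2N}^p$.

\begin{remark}[Range of the supremum]
In \cite{TS} the supremum is written over $\cO$. This is the same statement when
all maximal faces have size $p$, as in tree space, because then $S=\cO$. In all
other cases the restriction to $S$ is necessary. Indeed, $f$ and
$f+\min\{1,d(\cdot,S)\}$ are bounded, uniformly continuous densities of the same
law, and they differ at every point outside $S$.
\end{remark}

\begin{remark}[Product spaces]
A line is two half-lines glued at the origin, so $\cO\times\R^m$ is itself a CAT(0)
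orthant space, of dimension $p+m$. All the results above therefore apply to it.
\end{remark}

\section{Conclusion}

Both consistency theorems need little of the geometry of orthant space. The
log-concave theorem uses convexity of the metric and the extension of geodesics
through one interior point. The kernel theorem uses only \eqref{eq:metric} and the
triangle inequality. We have not pursued rates of convergence. In particular, it
would be interesting to know whether the H\"older exponent $1/4$ of \cite{BS}
remains valid in orthant spaces.

\appendix

\section{Proof of Results in Section \ref{sec:lc}}\label{app:lc}

\subsection{Lemmas}

The majorant in the first lemma is the one used in \cite{DSS,BS,TS}. To bound its
error, we note that it is steep wherever it differs from the original function,
while a bounded unimodal function has bounded variation.

\begin{lemma}[Lipschitz approximation]\label{lem:lip}
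There is a constant $\kappa$, depending only on $\cO$, with the following property.
For all $\phi\in\Phi$ not identically $-\infty$, $R\in\R$ and $M\ge1$, there is an
$M$-Lipschitz $u\in\Phi$ such that
\[
 \min\{\phi(x),R-|x|\}\le u(x)\le R-|x|,\qquad
 \int e^u\,d\nu\le\int e^\phi\,d\nu+\frac{\kappa e^R}{M}.
\]
\end{lemma}

\begin{proof}
Replacing $\phi$ by the minimum, we may assume $\phi(x)\le R-|x|$. Put
\[
 u(x)=\max_{y\in\cO}\{\phi(y)-Md(x,y)\}.
\]
The maximum is attained because the superlevel sets are compact. The function $u$
is $M$-Lipschitz and satisfies $\phi(x)\le u(x)\le R-|x|$. It is concave because,
by (G1), the expression in braces is jointly concave in $(x,y)$.

Fix $F\in\Omega_p$. Let $x\in O_F$ be a point where $u$ is differentiable and
$u(x)>\phi(x)$. Then the maximum is attained at some $y\ne x$. The point $x_t$ at
distance $t$ from $x$ on the geodesic to $y$ satisfies
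\[
 u(x_t)\ge\phi(y)-M(d(x,y)-t)=u(x)+Mt,
\]
and lies in $O_F$ for small $t$. Hence $\|\nabla u(x)\|\ge M$. It follows that
\[
 M(e^u-e^\phi)\le\sum_{i\in F}|\partial_i e^u|\quad\text{almost everywhere on }O_F.
\]
Fix the vector $x'$ of coordinates other than $x_i$. As a function of $x_i$, $e^u$
is unimodal and at most $e^{R-\|x'\|}$, so
$\int_0^\infty|\partial_ie^u|\,dx_i\le2e^{R-\|x'\|}$. Integrating over $x'$ and
summing over $i$ and $F$ proves the lemma.
\end{proof}

For $A>0$, let $\Phi_A=\{\phi\in\Phi:\phi\le Aw\}$. In the next proof, the use of
the sets $U_s$ is a variant of the corner-simplex argument that \cite{TS} adapts
from the work of D\"umbgen, Samworth and Schuhmacher.

\begin{lemma}[Linear growth]\label{lem:growth}
Let $Q\in\cP$ have a density. There are $A,\delta>0$ such that
\begin{equation}\label{eq:restrict}
 L(Q')=\sup_{\phi\in\Phi_A}L(\phi,Q')
\end{equation}
for all $Q'\in\cP$ with $W(Q',Q)\le\delta$. In particular, these $L(Q')$ are finite.
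\end{lemma}

\begin{proof}
Suppose that \eqref{eq:restrict} fails for $A=N$ and $\delta=1/N$, for every $N$.
Then there are $Q_N$ and $\phi_N\in\Phi$ with
\[
 W(Q_N,Q)\le1/N,\qquad
 L(\phi_N,Q_N)>\sup_{\phi\in\Phi_N}L(\phi,Q_N)\ge L(-|\cdot|,Q_N).
\]
We may assume $\int e^{\phi_N}d\nu\le1$, since otherwise subtracting
$\log\int e^{\phi_N}d\nu$ from $\phi_N$ increases $L(\phi_N,Q_N)$. The display shows
that $Q_N\phi_N$ is bounded below and that $a_N=\sup_x\phi_N(x)/w(x)$ lies in
$(N,\infty)$. We prove that the negative and positive parts of $\phi_N$ satisfy
\begin{equation}\label{eq:two}
 a_N=O(1+Q_N\phi_N^-),\qquad Q_N\phi_N^+=o(a_N).
\end{equation}
Since $Q_N\phi_N^-\le Q_N\phi_N^++O(1)$, this gives the contradiction $a_N=o(a_N)$.

\emph{The negative part.} Let $q$ be the density of $Q$. Choose $F\in\Omega_p$ and a
Lebesgue density point $z\in O_F$ of the set $\{q>0\}$. For $s\in\{-1,1\}^F$,
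consider the open set
\[
 U_s=\{x\in O_F: s_i(x_i-z_i)>r\text{ for all }i\in F\}.
\]
All these sets have positive $Q$-measure when $r=0$, and hence also when $r>0$ is
small. Fix such an $r$ for which the closed Euclidean ball $B\subset\R^F$ with
center $z$ and radius $r$ lies in $O_F$. By weak convergence, there is $\eta>0$
such that $Q_N(U_s)\ge\eta$ for all $s$ and all large $N$.

Put $b_N=Q_N\phi_N^-/\eta$. Each $U_s$ then contains a point $x^s$ with
$\phi_N(x^s)\ge-b_N$. For any $\xi\in\R^F$, choosing $s$ to match the signs of
$\xi$ gives $\langle\xi,x^s-z\rangle\ge r\|\xi\|$. So the convex hull of the points
$x^s$ contains $B$, and
\[
 \phi_N\ge-b_N\quad\text{on }B.
\]
By concavity, $\phi_N\ge(\phi_N(z)-b_N)/2$ on the concentric ball of radius $r/2$.
As $\int e^{\phi_N}d\nu\le1$, we get $\phi_N(z)\le b_N+c$ for a constant $c>0$.

Now let $y\in\cO$, $y\ne z$. The geodesic from $y$ to $z$ ends with a straight
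segment in $O_F$. Prolong this segment by length $r$, to a point $z'\in B$. The
longer path is a geodesic by (G2), and concavity along it gives
\[
 \phi_N(y)\le\phi_N(z)+\frac{d(y,z)}r\bigl(\phi_N(z)-\phi_N(z')\bigr)
 \le b_N+c+\frac{|y|+|z|}r(2b_N+c).
\]
This proves the first estimate in \eqref{eq:two}.

\emph{The positive part.} Let $D_N=\{\phi_N\ge\sqrt N\}$. We have
$\phi_N^+\le\sqrt N+a_Nw\mathbf 1_{D_N}$ and $a_N>N$, so it suffices to show that
$Q_N(w\mathbf 1_{D_N})\to0$. Apply Lemma~\ref{lem:lip} to $\phi_N-\sqrt N$ with
$R=0$ and $M=\sqrt N$, and let $g_N$ be the exponential of the resulting function.
Then $g_N$ is $\sqrt N$-Lipschitz, and
\[
 e^{-|x|}\mathbf 1_{D_N}(x)\le g_N(x)\le1,\qquad
 \int g_N\,d\nu\le e^{-\sqrt N}+\kappa/\sqrt N\to0.
\]
Since $Q$ has a density and $g_N\le1$, it follows that $Qg_N\to0$. By \eqref{eq:W},
$Q_Ng_N\to0$ too. For any $T>0$, considering $w\le2T$ and $w>2T$ separately gives
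\[
 w\mathbf 1_{D_N}\le2Te^{2T}g_N+2(w-T)^+.
\]
The last term is Lipschitz, so $\limsup_NQ_N(w\mathbf 1_{D_N})\le2Q(w-T)^+$. Letting
$T\to\infty$ proves the second estimate in \eqref{eq:two}.

Finally, \eqref{eq:restrict} implies $L(Q')\le A\,Q'w+1<\infty$.
\end{proof}

The last lemma is needed only for the existence statements.

\begin{lemma}[Attainment]\label{lem:attain}
Let $Q'\in\cP$ satisfy \eqref{eq:restrict} for some $A$. If $Q'$ has a density or
has finite support, then $L(Q')$ is attained in $\Phi$.
\end{lemma}

\begin{proof}
Take $\phi_k\in\Phi_A$ with $L(\phi_k,Q')\to L(Q')\in\R$. Passing to a subsequence,
we may assume that $\phi_k$ converges in $[-\infty,\infty)$ at $Q'$-almost every
point. This is clear for finite support. If $Q'$ has a density, it holds because
$e^{\phi_k/2}$ is Cauchy in $L^2(\nu)$ by \eqref{eq:par}. The function
$\phi=\liminf_k\phi_k$ is concave and at most $Aw$. Fatou's lemma, applied to
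$Aw-\phi_k$ and to $e^{\phi_k}$, gives
\begin{equation}\label{eq:fatou}
 Q'\phi-\int e^\phi\,d\nu+1\ge L(Q').
\end{equation}
In particular, $\int e^\phi\,d\nu<\infty$. It remains to replace $\phi$ by a member
of $\Phi$.

There are $a>0$ and $b$ with $\phi(x)\le b-a|x|$ for $Q'$-almost every $x$. This is
again clear for finite support. If $Q'$ has a density, apply (E) on each $O_F$,
$F\in\Omega_p$, on which $e^\phi$ has positive integral; on the others
$\phi=-\infty$ almost everywhere.

Let $\bar\phi\le Aw$ be the upper semicontinuous hull of $\phi$. It is concave,
since by (G1) geodesics depend continuously on their endpoints. It equals $\phi$
$\nu$-almost everywhere, since on each $O_F$ they can differ only on the boundary
of the convex set $\{\phi>-\infty\}\cap O_F$. Therefore
$\psi(x)=\min\{\bar\phi(x),b-a|x|\}$ belongs to $\Phi$, with $\psi\ge\phi$
$Q'$-almost everywhere and $\psi\le\phi$ $\nu$-almost everywhere. By
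\eqref{eq:fatou}, $L(\psi,Q')\ge L(Q')$.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Apply Lemmas~\ref{lem:growth} and~\ref{lem:attain} with $Q'=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
Take $A,\delta$ from Lemma~\ref{lem:growth}. For $M\ge1$ and $R\in\R$, put
\[
 L_M(Q')=\sup\{L(u,Q'):u\in\Phi\text{ is $M$-Lipschitz}\},\qquad
 \rho_R(x)=(Aw(x)+|x|-R)^+.
\]
If $\phi\in\Phi_A$, the function $u$ of Lemma~\ref{lem:lip} satisfies
$\phi\le u+\rho_R$. Hence, whenever $W(Q',Q)\le\delta$,
\begin{equation}\label{eq:approx}
 0\le L(Q')-L_M(Q')\le Q'\rho_R+\kappa e^R/M.
\end{equation}
Given $\varepsilon>0$, choose first $R$ and then $M$ so that the right side is less
than $\varepsilon$ for $Q'=Q$. As $\rho_R$ is Lipschitz, the same holds for
$Q'=Q_N$ and large $N$. By \eqref{eq:W}, $L_M(Q_N)\to L_M(Q)$. Thus
$\limsup_N|L(Q_N)-L(Q)|\le\varepsilon$, and we conclude that $L(Q_N)\to L(Q)$.

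By \eqref{eq:approx}, there is a Lipschitz $u\in\Phi$ with
$L(u,Q)>L(Q)-\varepsilon$. Inequality \eqref{eq:par} gives
$H(\psi_Q,u)^2\le\varepsilon$ and
\[
 H(\phi_N,u)^2\le2L(Q_N)-L(\phi_N,Q_N)-L(u,Q_N)\to L(Q)-L(u,Q)<\varepsilon.
\]
So $H_N=H(\phi_N,\psi_Q)$ satisfies $\limsup_NH_N\le2\sqrt\varepsilon$, and
therefore $H_N\to0$. By the Cauchy--Schwarz inequality,
$\int|e^{\phi_N}-e^{\psi_Q}|\,d\nu\le H_N(H_N+2)\to0$.
\end{proof}

\section{Proof of Results in Section \ref{sec:kde}}\label{app:kde}

\subsection{Proof strategy}

For $\ell>0$, tile each $O_F$, $F\in\Omega_p$, by the cubes
$\prod_{i\in F}(j_i\ell,(j_i+1)\ell]$ with integers $j_i\ge0$. Let
$\tilde f_{N,\ell}$ be the histogram, equal to $\PN(I)/\ell^p$ on the cube $I$. In
this appendix, $\|\cdot\|_\infty$ is the supremum over the union of the cubes.
Almost surely, this union contains every $X_i$.

We first show that the histogram is uniformly consistent. We then take $\ell$ much
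smaller than $h$. The kernel varies little on each cube, so $\hat f_{N,h}(x)$ is
close to a local average of the histogram.

\subsection{Convergence of the histogram}

\begin{lemma}\label{lem:hist}
If $\ell_N\to0$ and $N\ell_N^p/\log N\to\infty$, then
$\|\tilde f_{N,\ell_N}-f\|_\infty\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $P$ be the law of $X_1$, and put $m=N\ell_N^p\|f\|_\infty$. For a cube $I$, the
count $N\PN(I)$ is binomial with mean $\mu_I=NP(I)\le m$. Let
$Y_I=N\PN(I)-\mu_I$ and fix $t\in(0,1]$. Then
\[
 \mathbb E\,e^{\pm tY_I}\le\exp\{\mu_I(e^{\pm t}-1\mp t)\}\le e^{t^2\mu_I},
\]
and so $\mathbb E[\cosh(tY_I)-1]\le e^{t^2\mu_I}-1\le\mu_Ie^{t^2m}$. Once $N$ is so
large that $e^{2t^2m}\ge4$, Markov's inequality gives
\[
 \Pr(|Y_I|\ge2tm)\le\frac{\mu_Ie^{t^2m}}{\cosh(2t^2m)-1}\le4\mu_Ie^{-t^2m}.
\]
There are infinitely many cubes, but $\sum_I\mu_I=N$. The sum of these bounds is
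therefore $4Ne^{-t^2m}$, which is summable in $N$. By the Borel--Cantelli lemma,
almost surely
\[
 \sup_I|\PN(I)-P(I)|/\ell_N^p\le2t\|f\|_\infty\quad\text{for all large }N.
\]
Apply this with $t=1,1/2,1/3,\dots$. The lemma follows, because
$\sup_I\sup_{y\in I}|P(I)/\ell_N^p-f(y)|\to0$ by uniform continuity.
\end{proof}

\subsection{Comparison of the kernel estimator with the histogram}

\begin{lemma}\label{lem:kernel}
For $x\in S$ and $h>0$, put $G_{x,h}(y)=C(x,h)e^{2-d(x,y)/h}$. Then
$\int G_{x,h}\,d\nu\le C_0$ for a constant $C_0$ depending only on $\cO$, and
\begin{align}
 d(x,y)K_{x,h}(y)&\le h\,G_{x,h}(y),\label{eq:K1}\\
 |K_{x,h}(y')-K_{x,h}(y)|&\le\frac{d(y,y')}h\,G_{x,h}(y)
 \quad\text{if }d(y,y')\le h.\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
The point $x$ lies in $\bar O_F$ for some $F\in\Omega_p$. Integrating over
$x+\R^F_{>0}\subset O_F$ alone gives $C(x,h)^{-1}\ge(\pi/2)^{p/2}h^p$. On any
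$O_{F'}$ with $F'\in\Omega_p$, \eqref{eq:metric} gives $d(x,y)\ge\|x_{F'}-y\|$,
where $x_{F'}$ is the projection of $x$ to $\R^{F'}$. Hence
\[
 \int e^{-d(x,y)/h}\,d\nu(y)\le|\Omega_p|\,h^p\int_{\R^p}e^{-\|v\|}\,dv,
\]
which proves the first claim. For $t\ge0$ we have
$te^{-t^2/2}\le e^{t-1-t^2/2}\le e^{1-t}$. This gives \eqref{eq:K1}. It also bounds
the derivative of $e^{-t^2/2}$, so \eqref{eq:K2} follows from the mean value theorem
and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kde}]
For each $N$, either $Nh_N^p\ge\sqrt N$ or $\log N\le2p|\log h_N|$. The bandwidth
condition therefore implies $\tau_N=Nh_N^p/\log N\to\infty$. Define $\ell_N$ by
$\ell_N^p=h_N^p/\sqrt{\tau_N}$. Then $\ell_N/h_N\to0$, and Lemma~\ref{lem:hist}
applies. Fix $x\in S$, and abbreviate $h_N$, $\ell_N$, $K_{x,h}$, $G_{x,h}$,
$\tilde f_{N,\ell}$ to $h$, $\ell$, $K$, $G$, $\tilde f$.

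For large $N$, the cubes have diameter $\sqrt p\,\ell\le h$. By \eqref{eq:K2},
\[
 \Bigl|\PN K-\int K\tilde f\,d\nu\Bigr|
 \le\sum_I\frac1{\ell^p}\int_I\int_I|K(y')-K(y)|\,d\PN(y')\,d\nu(y)
 \le\frac{\sqrt p\,\ell}h\int G\tilde f\,d\nu.
\]
Let $\varepsilon>0$. As $f$ is bounded and uniformly continuous, there is
$M_\varepsilon$, independent of $x$ and $y$, with
$|f(y)-f(x)|\le\varepsilon+M_\varepsilon d(x,y)$. Using $\int K\,d\nu=1$ and
\eqref{eq:K1}, we obtain
\[
 \Bigl|\int K\tilde f\,d\nu-f(x)\Bigr|
 \le\|\tilde f-f\|_\infty+\varepsilon+M_\varepsilon C_0h.
\]
Adding the two estimates gives
\[
 \sup_{x\in S}|\hat f_{N,h}(x)-f(x)|
 \le C_0\sqrt p\,\frac\ell h\,\|\tilde f\|_\infty+\|\tilde f-f\|_\infty
 +\varepsilon+M_\varepsilon C_0h.
\]
By Lemma~\ref{lem:hist}, the right side tends to $\varepsilon$ on an event of
probability one that does not depend on $\varepsilon$. This proves the theorem.
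\end{proof}

\end{document}
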